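# Stable restoration of the distribution condition in cumulative distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone estimate of a multivariate cumulative distribution function (cdf) may assign negative mass to rectangles. We ask how stably, in the hypo-distance, such estimates can be turned into cdfs by a rule that leaves cdfs unchanged. For Lipschitz continuous estimates, the answer changes twice with the dimension. In one dimension, no correction is needed. In two dimensions, an explicit recursion has modulus of continuity $O(t\log(1/t))$, and no rule improves on it by more than a factor of order $\log\log(1/t)$. In three or more dimensions, every Hölder exponent below $2/3$ is attainable, and none above $24/25$. In particular, for $m\ge2$ the $m$-variate copulas are not a Lipschitz retract of the quasi-copulas.

**Keywords:** hypo-distance, cumulative distribution functions, distribution condition, shape constraints, copulas, Lipschitz retractions.

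## 1 Introduction

We study the problem of converting a monotone function into a cdf without amplifying errors in the function. Our motivation is the method of Deride, Royset and Urrea [4] for estimating a cdf under stochastic ambiguity. Their problem is posed over nondecreasing upper semicontinuous (usc) functions, equipped with the hypo-distance $d\!l$. In several variables, such a function need not satisfy the *distribution condition*, which requires every rectangle to have nonnegative mass. That condition enters their optimization only as an extra constraint in a numerical experiment. It is natural to ask whether one can always optimize over the larger class and restore the condition afterwards, losing only a constant factor in stability.

To state the question, let $S=[0,1]^m$ and let $\mathscr F$ be a class of nondecreasing usc functions on $S$. A *correction* on $\mathscr F$ is a continuous map $R$ from $\mathscr F$ to the cdfs that fixes every cdf in $\mathscr F$. We want to know how small its modulus of continuity
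$$
\omega_R(t):=\sup\{d\!l(Rf,Rg)\mid f,g\in\mathscr F,\ d\!l(f,g)\le t\}
$$
can be. For functions with a fixed Lipschitz modulus, as under the bounded growth constraint of [4], we obtain the following orders as $t\downarrow0$.

| Dimension | Achieved by a correction | Lower bound for every correction |
|---|---|---|
| $m=1$ | $t$ | $t$ |
| $m=2$ | $t\log(1/t)$ | $t\log(1/t)/\log\log(1/t)$ |
| $m\ge3$ | $t^{2/3}\log^{2m}(1/t)$ | $t^{24/25}\log^{-1/2}(1/t)$ |

The lower bounds also hold on the full space used in [4]. They concern pairs of uncorrected inputs. If one of the two inputs is already a cdf, passing to a nearest cdf loses at most a factor 2.

Other shape constraints behave better. Rearrangement enforces monotonicity without increasing uniform distances [3], and Chen et al. [2] give operators with this property for convexity and quasi-convexity. For the distribution condition, Durante, Fernández Sánchez and Trutschnig [6] show by topological methods that the copulas are a retract of the quasi-copulas; such methods give no modulus. Hájek and Medina [8] construct compact convex subsets of $C[0,1]$ that are not Lipschitz retracts. Medina [11] obtains Hölder retractions onto convex sets that are approximated exponentially fast by finite-dimensional sections, which is not the situation here. We know of no earlier superlinear lower bound for cdfs or copulas.

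Our upper bounds come from a dyadic recursion built on McShane's extension formula [10], and from convex programs joined by a Whitney-type partition of unity, a device also used in [11]. The lower bounds are quantitative forms of Lindenstrauss's idea of linearizing a retraction by averaging [9]. The linear phenomena behind them are classical: the growth of hyperbolic cross kernels [5], and badly complemented subspaces of $\ell_\infty^N$ [7]. The main work is to force a nonlinear map into the cdfs to exhibit them.

Section 2 collects the notation and the estimates we need. Section 3 constructs the corrections. Section 4 presents two examples that give the lower bounds.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector and $r_+:=\max\{r,0\}$. For functions on $S$, $\|\cdot\|$ is the uniform norm. For vectors, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the usual norms. We fix $\kappa\ge m$, and $c,C$ denote positive constants that depend at most on $m$ and $\kappa$.

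Let $\text{usc-fcns}_+(S)$ be the set of nondecreasing usc functions $f:S\to[0,1]$. We extend them to $[0,\infty)^m$ by $f(x):=f(x\wedge\mathbf 1)$, with the minimum taken componentwise. The subset $\mathscr F_\kappa$ consists of those that are Lipschitz of modulus $\kappa$ for $\|\cdot\|_\infty$, vanish when some coordinate is zero, and have $f(\mathbf 1)=1$.

### 2.1 Distances between monotone functions

The hypo-distance is $d\!l(f,g):=\int_0^\infty d\!l_\rho(f,g)e^{-\rho}\,d\rho$, where
$$
d\!l_\rho(f,g):=\max\big\{|\operatorname{dist}(\bar x,\operatorname{hypo}f)-\operatorname{dist}(\bar x,\operatorname{hypo}g)|\ \big|\ \bar x\in S\times\mathbb R,\ \|\bar x\|_\infty\le\rho\big\}.
$$
For every $\rho\ge1$, the hat-distance $\hat d_\rho$ of [4] equals
$$
\hat d(f,g):=\inf\{r\ge0\mid f(x)\le g(x+r\mathbf 1)+r,\ \ g(x)\le f(x+r\mathbf 1)+r\ \ \forall x\ge0\}.\tag{1}
$$
It satisfies the triangle inequality.

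**Proposition 1 (Comparison of distances).** *For $f,g\in\text{usc-fcns}_+(S)$,*
$$
e^{-1}\hat d(f,g)\le d\!l(f,g)\le\hat d(f,g)\le\|f-g\|.
$$
*If $g\in\mathscr F_\kappa$, then also $\|f-g\|\le(1+\kappa)\hat d(f,g)$.*

*Proof.* By [4, Prop. 3], $e^{-\rho}\hat d_\rho\le d\!l\le e^{-\rho}+(1-e^{-\rho})\hat d_{2\rho}$. Take $\rho=1$ on the left and $\rho\to\infty$ on the right. The third inequality follows from monotonicity.

Now let $r$ be feasible in (1) and $g\in\mathscr F_\kappa$. Then $f(x)\le g(x)+(1+\kappa)r$. If $x\ge r\mathbf 1$, then $f(x)\ge g(x-r\mathbf 1)-r\ge g(x)-(1+\kappa)r$. Otherwise $g(x)\le\kappa r$, and the same lower bound holds. ∎

### 2.2 Distribution functions and corrections

Let $\text{cd-fcns}(S)$ be the set of cdfs of probability measures on $S$. For a box $B=\prod_i(a_i,b_i]$, let $\Delta_Bf$ be the alternating sum of $f$ over its $2^m$ vertices. For a cdf, this is the mass of $B$. A continuous function with the boundary values required in $\mathscr F_\kappa$ is a cdf exactly when $\Delta_Bf\ge0$ for all $B$. Thus, for $m=1$, the identity is a correction on $\mathscr F_\kappa$.

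A *quasi-copula* is a function on $S$ that is nondecreasing and 1-Lipschitz in each variable and satisfies
$$
(x_1+\dots+x_m-m+1)_+\le f(x)\le\min_ix_i.\tag{2}
$$
These functions form a set $\mathscr Q\subset\mathscr F_m\subset\mathscr F_\kappa$. The cdfs in $\mathscr Q$ are the *copulas*, that is, the cdfs with uniform marginals. It suffices to prove lower bounds for corrections on $\mathscr Q$.

**Remark 1 (Least squares).** Hölder continuous corrections exist on all of $\text{usc-fcns}_+(S)$. Indeed,
$$
\hat d(f,g)^{m+2}\le\int_{[0,2]^m}(f-g)^2\le C\hat d(f,g).
$$
The left inequality holds because an infeasible $r$ in (1) forces $|f-g|>r$ on a cube of side $r$. The right one follows by integrating the inequalities in (1). Hence $L^2$ projection onto the compact convex set of cdfs has $\omega_R(t)\le Ct^{1/(m+2)}$.

The output of a correction may have jumps, so nearby outputs need not be uniformly close. Smoothing removes this difficulty.

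**Proposition 2 (Passage to the uniform norm).** *Let $R$ be a correction on $\mathscr Q$, let $0<t\le s$, and set $\eta:=\max\{t,e\,\omega_R(t)\}$. There is a map $\Psi$ from the continuous functions on $S$ to $\text{cd-fcns}(S)$, continuous in the uniform norm, with the following property. If $\|f-F\|\le s$ and $\|g-G\|\le s$ for copulas $F,G$, then*
$$
\|\Psi f-F\|\le C\eta s/t,\qquad\|\Psi f-\Psi g\|\le C\eta\,(1+\|f-g\|/t).\tag{3}
$$

*Proof.* Let $\Lambda f$ be the function $x\mapsto\min_{y\in S}\{f(y)+\sum_i(x_i-y_i)_+\}$, truncated below and above by the bounds in (2). The map $\Lambda$ takes values in $\mathscr Q$, fixes $\mathscr Q$, and does not increase uniform distances. Put $H_f:=R\Lambda f$. Cutting the segment from $f$ to $g$ into pieces of length at most $t$ gives
$$
\hat d(H_f,H_g)\le\eta\,(1+\|f-g\|/t).
$$
Since $H_F=F$, Proposition 1 yields $\|H_f-F\|\le h:=2(m+1)\eta s/t$ when $\|f-F\|\le s$. Define
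$$
\Psi f(x):=\frac1h\int_0^hH_f(x+r\mathbf 1)\,dr.
$$
This is the cdf of $(Z-r\mathbf 1)_+$, where $Z\sim H_f$ and $r$ is independent and uniform on $[0,h]$. We get $\|\Psi f-F\|\le(m+1)h$.

Averaging preserves the inequalities in (1). So if $\Psi f$ and $\Psi g$ have slope at most $a$ in the direction $\mathbf 1$, then $\|\Psi f-\Psi g\|\le(1+a)\hat d(H_f,H_g)$. The slope of $\Psi f$ is $(H_f(x+h\mathbf 1)-H_f(x))/h$. It is always at most $1/h$, which proves continuity. It is at most $m+2$ when $\|H_f-F\|\le h$, which proves (3). ∎

### 2.3 A Gaussian estimate

The next result takes the place of a bound on a directional derivative.

**Proposition 3.** *Let $\xi$ be standard normal in $\mathbb R^k$, let $U\subset\mathbb R^k$ and $\phi:\mathbb R^k\to[-1,1]$ be Borel, and let $\|\theta\|_2\le1$. Suppose that $|\phi(x+r\theta)-\phi(x)|\le\gamma(1+|r|)$ whenever $x$ and $x+r\theta$ lie in $U$. Then*
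$$
\big|\mathbb E[\phi(\xi)\langle\theta,\xi\rangle]\big|\le2\gamma+2\,\mathbb P(\xi\notin U)^{1/2}.
$$

*Proof.* Assume $\theta\ne0$. Put $Z:=\langle\theta,\xi\rangle$ and $\xi':=\xi-2Z\theta/\|\theta\|_2^2$. This reflection preserves the law of $\xi$ and reverses the sign of $Z$, so
$$
\mathbb E[\phi(\xi)Z]=\tfrac12\mathbb E[(\phi(\xi)-\phi(\xi'))Z].
$$
The event $\{\xi,\xi'\in U\}$ contributes at most $\frac12\gamma(\mathbb E|Z|+2)$ in absolute value. By Cauchy–Schwarz, its complement contributes at most $(2\mathbb P(\xi\notin U))^{1/2}$. ∎

## 3 Existence of stable corrections

In two dimensions, we start from the second marginal and repeatedly divide the mass of a vertical strip between its two halves. The division is chosen so that the errors at successive levels only add up.

**Theorem 1 (Bivariate correction).** *For $m=2$, there is a correction $R$ on $\mathscr F_\kappa$ such that*
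$$
\|Rf-Rg\|\le t\,\big(2\log_2(1/t)+\kappa+3\big)\qquad\text{whenever }\|f-g\|\le t\le1.
$$
*Consequently, $\omega_R(t)\le Ct\log(2/t)$ for $0<t\le1$.*

*Proof.* For a dyadic interval $I=[a,b]$, let $x_I$ be its midpoint and let $I^-,I^+$ be its left and right halves. Write $f_I(y):=f(b,y)-f(a,y)$, and define
$$
\psi_I(r):=\min\Big\{\kappa|I|/2,\ \min_{z\in[0,1]}\big[f_{I^-}(z)+(r-f_I(z))_+\big]\Big\}.
$$
Both $\psi_I(r)$ and $r-\psi_I(r)$ are nondecreasing in $r$. Every term is nonnegative, and $z=0$ shows that $\psi_I(0)=0$. The bracket is at least $r-f_{I^+}(z)\ge r-\kappa|I|/2$. Hence both $\psi_I(r)$ and $r-\psi_I(r)$ are at most $\kappa|I|/2$ for $r\le\kappa|I|$.

Define $H=Rf$ at dyadic first coordinates by
$$
H(0,y):=0,\qquad H(1,y):=f(1,y),\qquad H(x_I,y):=H(a,y)+\psi_I(H_I(y)).
$$
By induction, each $H_I$ is continuous and nondecreasing, vanishes at $0$, and is at most $\kappa|I|$. So $H$ extends continuously to $S$. It has the required boundary values and satisfies the distribution condition, and is therefore a cdf.

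Suppose that $f$ is a cdf, so that $f_{I^-}$ and $f_{I^+}$ are nondecreasing, and let $r=f_I(y)$. For $z\ge y$, the bracket is at least $f_{I^-}(y)$, with equality at $z=y$. For $z<y$, it is at least $f_I(y)-f_{I^+}(z)\ge f_{I^-}(y)$. Thus $\psi_I(f_I(y))=f_{I^-}(y)$, and $Rf=f$ by induction.

For stability, rewrite the recursion as
$$
H(x_I,y)=\min\Big\{H(a,y)+\tfrac{\kappa|I|}2,\ \min_z\big[f(x_I,z)+\max\{H(a,y)-f(a,z),\,H(b,y)-f(b,z)\}\big]\Big\}.
$$
It follows that $|Rf-Rg|$ at $(x_I,y)$ exceeds the larger of its values at $(a,y)$ and $(b,y)$ by at most $2t$. Thus $|Rf-Rg|\le(2n+1)t$ when the first coordinate is a multiple of $2^{-n}$, and
$$
\|Rf-Rg\|\le(2n+1)t+\kappa2^{-n}.
$$
Take $n=\lceil\log_2(1/t)\rceil$. Proposition 1 gives the bound on $\omega_R$. ∎

**Remark 2.** The construction uses only the Lipschitz modulus in the first variable. On $\mathscr Q$, we may therefore run it with $1$ in place of $\kappa$. Then $H(\cdot,1)$ is 1-Lipschitz and rises from $0$ to $1$, so $H$ is a copula. This gives an explicit retraction of the bivariate quasi-copulas onto the copulas.

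In any dimension, a convex program gives a Hölder exponent that does not depend on $m$.

**Theorem 2 (Multivariate correction).** *For every $m$, there is a correction on $\mathscr F_\kappa$ with $\omega_R(t)\le Ct^{2/3}\log^{2m}(2/t)$ for $0<t\le1$.*

*Proof.* Let $d(f)\le1$ be the uniform distance from $f$ to the compact set of cdfs in $\mathscr F_\kappa$. For each $n\ge0$, we first construct a map $R_n$ from $\{f\in\mathscr F_\kappa\mid d(f)\le2^{1-n}\}$ to the cdfs such that
$$
\|R_nf-f\|\le C(n+1)^{2m}2^{-n},\qquad\|R_nf-R_ng\|\le C(n+1)^{2m}2^{n/2}\|f-g\|.\tag{4}
$$

Let $B$ range over the products of half-open dyadic intervals of length at least $2^{-n}$. Set
$$
Af:=(\Delta_Bf)_B,\qquad J:=(n+1)^m,\qquad\varepsilon:=2^{m+1-n}.
$$
The value of $f$ at a node of the mesh of size $2^{-n}$ is a sum of at most $J$ entries of $Af$. Let $\mathcal K$ be the image under $A$ of the cdfs with constant density on each mesh cell. It is a polytope of nonnegative vectors whose entries sum to $J$.

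Put $b_B:=(\Delta_Bf-2\varepsilon)_+$, and let $y$ be the unique minimizer over $\mathcal K$ of
$$
\sum_B(\cosh u_B-1),\qquad u_B:=(y_B-b_B)/\varepsilon.
$$
Let $R_nf$ be the cdf corresponding to $y$.

If $F$ attains $d(f)$, then $y^0:=AF$ lies in $\mathcal K$ and $\|y^0-Af\|_\infty\le\varepsilon$. Hence $0\le y^0_B-b_B\le\min\{y_B^0,3\varepsilon\}$. Moreover, $b_B>0$ implies $y_B^0>\varepsilon$, so $b$ has at most $J/\varepsilon$ nonzero entries. Since $\cosh u-1\le4u$ on $[0,3]$, the minimum value is at most $4J/\varepsilon$. It follows that $\|y-Af\|_\infty\le C(n+1)\varepsilon$. This proves the first bound in (4) at the nodes. It extends to $S$ because $R_nf$ is monotone and $f$ is Lipschitz.

Let $b',y',u'$ correspond to $g$. By the mean value theorem, $\sinh u_B-\sinh u'_B=w_B(u_B-u'_B)$ with
$$
1\le w_B\le1+(\cosh u_B-1)+(\cosh u_B'-1).
$$
Adding the two optimality conditions gives $\sum_Bw_B(u_B-u_B')(y_B-y_B')\le0$. By Cauchy–Schwarz,
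$$
\|y-y'\|_\infty^2\le\sum_Bw_B(y_B-y_B')^2\le\sum_Bw_B(b_B-b_B')^2\le\frac{10J}{\varepsilon}\|b-b'\|_\infty^2.
$$
The last step uses the bounds on the number of nonzero entries and on the minimum values. As $\|b-b'\|_\infty\le2^m\|f-g\|$ and $R_nf-R_ng$ is multi-affine on each cell, the second bound in (4) follows.

We now join the scales. Set $Rf:=f$ if $d(f)=0$. Otherwise, set
$$
Rf:=\sum_{n\ge0}\lambda_n(f)R_nf,\qquad\lambda_n(f):=\Big(1-\big|n-\tfrac23\log_2(1/d(f))\big|\Big)_+.
$$
The weights sum to one. A positive weight implies that $2^{-n}$ is within a factor 2 of $d(f)^{2/3}$, so $R_nf$ is defined. By (4),
$$
\|Rf-f\|\le Cd(f)^{2/3}\log^{2m}(2/d(f)).
$$
Let $\|f-g\|\le t$ and $d:=d(f)\ge d(g)$. If $d\le2t$, the last bound gives $\|Rf-Rg\|\le Ct^{2/3}\log^{2m}(2/t)$. If $d>2t$, then $d(g)\ge d/2$ and $|\lambda_n(f)-\lambda_n(g)|\le Ct/d$. Write
$$
Rf-Rg=\sum_n\lambda_n(f)(R_nf-R_ng)+\sum_n(\lambda_n(f)-\lambda_n(g))(R_ng-g).
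$$
Each sum has at most four nonzero terms. By (4), its norm is at most
$$
Ctd^{-1/3}\log^{2m}(2/d)\le Ct^{2/3}\log^{2m}(2/t).
$$
Proposition 1 completes the proof. ∎

## 4 Examples of instability

We now test an arbitrary correction $R$ on $\mathscr Q$ against random perturbations of a copula. Throughout, $t$ is smaller than a constant depending only on $m$, $\ell:=\lceil\log(1/t)\rceil$, and $\eta:=\max\{t,e\,\omega_R(t)\}$. Our lower bounds on $\eta$ exceed $t$, so they are lower bounds on $e\,\omega_R(t)$.

### 4.1 The uniform distribution on the square

We add two random fields to $\Pi(x):=x_1x_2$. The first is smooth enough that a correction must keep it. The second oscillates too fast for any cdf to follow. The two fields have large variances, but their covariances differ by a bounded function, and this makes them hard to separate.

**Theorem 3.** *For $m=2$ and all small $t$, every correction on $\mathscr Q$ satisfies*
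$$
\omega_R(t)\ge c\,t\,\frac{\log(1/t)}{\log\log(1/t)}.
$$

*Proof.* We may assume that $\eta\le\ell t$. Let $L:=\ell^8$, let $K$ be the largest integer with $L^K\le t^{-1/2}$, and put $M:=L^{K-1}$. Then $c\ell/\log\ell\le K\le\ell$. With $I_j:=\{L^j,\dots,2L^j-1\}$, define the disjoint sets
$$
\Gamma_0:=\bigcup_{j=0}^{K-1}I_j\times I_{K-1-j},\qquad\Gamma_1:=\bigcup_{j=0}^{K-1}I_{j+1}\times I_{K-1-j}.
$$
They have $KM$ and $KLM$ elements. Also, $k_1k_2\le4M$ on $\Gamma_0$ and $k_1k_2\ge LM$ on $\Gamma_1$.

Let $\varphi_k(x):=\sin(2\pi k_1x_1)\sin(2\pi k_2x_2)$, and take independent standard normal variables $\xi_k$. Set
$$
X:=M^{-1/2}\sum_{k\in\Gamma_0}\xi_k\varphi_k,\qquad Y:=(LM)^{-1/2}\sum_{k\in\Gamma_1}\xi_k\varphi_k,\qquad\tilde Y(y):=\int_{[y,\mathbf 1]}Y(x)\,dx.
$$

Let $U$ be the event that $M^{-1}\partial_1\partial_2X$, $Y$ and $LM\tilde Y$ all have uniform norm at most $\ell^2$. These fields have pointwise variance at most $C\ell$. They are trigonometric polynomials of degree at most $2t^{-1/2}$ in each variable. By Bernstein's inequality, the norm of each is at most twice its largest absolute value on a grid of $C/t$ points. Therefore
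$$
\mathbb P(U^c)\le Ct^{-1}e^{-c\ell^3}\le t^{10}.
$$

Put $\sigma:=1/(M\ell^2)$, $s:=\sigma/\ell^2$ and $\tau:=\sigma/\ell^4$. Then $\tau=\ell^2/(LM)\ge\ell^2\sqrt t$. With $\Psi$ from Proposition 2, define
$$
F:=\Pi+\sigma X,\qquad f:=F+\tau Y,\qquad H:=\Psi f.
$$
On $U$, we have $\partial_1\partial_2F\ge0$ and $\|f-F\|\le s$. Since $X$ vanishes on the boundary of $S$, $F$ is then a copula. We estimate from both sides the quantity
$$
T:=\mathbb E\int_SH(z)\Big(\frac{X(z)}\sigma-\frac{Y(z)}\tau\Big)dz.
$$

For the lower estimate, note that $\mathbb E\int FX/\sigma=\mathbb E\int X^2=K/4$. On $U$, (3) gives $\|H-F\|\le C\sigma/\ell$. Also on $U$, if $\mu$ is the probability measure with cdf $H$, Fubini's theorem gives
$$
\Big|\int HY\Big|=\Big|\int\tilde Y\,d\mu\Big|\le\frac{\ell^2}{LM}=\tau.
$$
On $U^c$, we use $|H|\le1$, $|H-F|\le1+\sigma|X|$ and Cauchy–Schwarz. Altogether,
$$
T\ge K/4-C\sqrt K/\ell-1-Ct^5\ell/\tau\ge K/4-C.\tag{5}
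$$

For the upper estimate, fix $z$ and define $\theta$ by $\langle\theta,\xi\rangle=t(X(z)/\sigma-Y(z)/\tau)$. Then $\|\theta\|_2^2\le2Kt^2/\tau^2\le1$. Replacing $\xi$ by $\xi+r\theta$ adds $rt\,g_z$ to $f$, where
$$
\begin{aligned}
g_z(x)&=\mathbb E[X(z)X(x)]-\mathbb E[Y(z)Y(x)]\\
&=\sum_{j=0}^{K-1}\big[\beta_j(z_1,x_1)-\beta_{j+1}(z_1,x_1)\big]\beta_{K-1-j}(z_2,x_2).
\end{aligned}
$$
Here $\beta_j(u,v):=\frac12[b_j(u-v)-b_j(u+v)]$ and $b_j(u):=L^{-j}\sum_{k\in I_j}\cos(2\pi ku)$.

For $0<|u|\le1/2$ and $r_j:=L^j|u|$, we have $|b_j(u)-1|\le4\pi r_j$. Summing the geometric series gives $|b_j(u)|\le1/(2r_j)$. Using the first bound when $r_j\le1$ and the second otherwise, we obtain
$$
\sum_j|b_j(u)-b_{j+1}(u)|\le C.
$$
This also holds at $u=0$, and hence everywhere by periodicity. As $|\beta_j|\le1$, we conclude that $\|g_z\|\le C$.

By (3), Proposition 3 now applies to $\phi=H(z)$ with $\gamma=C\eta$. Dividing by $t$ and integrating over $z$ gives $T\le C\eta/t$. With (5), this yields $\eta\ge ctK$. ∎

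### 4.2 A periodic distribution on the cube

In three dimensions, we use positivity to confine the corrected distribution to a sparse pattern of cells.

We need the following form of Kashin's theorem [1]. For every large $n$, there is a list of at most $Cn$ vectors $\epsilon\in\{-1,1\}^n$ over which the average of $|\langle\epsilon,v\rangle|$ is at least $c\|v\|_2$, for all $v\in\mathbb R^n$. Splitting each vector into its positive and negative parts gives $a_1,\dots,a_N\in\{0,1\}^n$, with $n\le N\le Cn$, such that
$$
\frac1N\sum_{q=1}^N|\langle a_q,v\rangle|\ge c\|v\|_2\qquad\text{for all }v\in\mathbb R^n.\tag{6}
$$

Let $p:=n(N+1)$. Label the rows of a $p\times p$ array, and also its columns, by the pairs $(i,q)$ with $1\le i\le n$ and $0\le q\le N$. We read $q$ modulo $N+1$. Order the columns by increasing $q$. Call row $(i,q)$ *low* if $q\ge1$ and $a_{qi}=1$, and place the low rows first.

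In row $(i,q)$, mark the cell $z^+_{iq}$ in column $(i,q-1)$ and the cell $z^-_{iq}$ in column $(i,q)$. Every row and every column then contains exactly two marked cells.

Let $\chi_i$ be the array equal to $\pm1$ at $z_{iq}^\pm$ for all $q$, and zero elsewhere. Its row and column sums vanish. Let $W_i(\alpha,\beta)$ be its sum over the first $\alpha$ columns and the first $\beta$ rows. Then $W_i$ vanishes outside $\mathcal N:=\{1,\dots,p-1\}^2$. Moreover, $|W_i|\le1$, because a vertical cut separates the two nonzero entries of $\chi_i$ in at most two rows, and these contribute opposite signs.

**Proposition 4 (Rigidity of the pattern).** *Let $\nu$ be a real $p\times p$ array such that*

1. *its sum over every rectangle is at most $\gamma$ in absolute value;*
2. *every row sum and every column sum is at most $\gamma/p$ in absolute value;*
3. *the absolute values of its unmarked entries add up to at most $\gamma$.*

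*Then $|\sum_ia_{qi}\,\nu(z^+_{i0})|\le8\gamma$ for $q=1,\dots,N$.*

*Proof.* Set the unmarked entries to zero. Rectangle sums are now bounded by $2\gamma$. The absolute row sums add up to at most $2\gamma$, and so do the absolute column sums.

The difference $\nu(z^+_{i,q+1})-\nu(z^+_{iq})$ equals the sum of column $(i,q)$ minus the sum of row $(i,q)$. Hence
$$
\sum_i|\nu(z^+_{iq})-\nu(z^+_{i0})|\le4\gamma.
$$
Consider the rectangle formed by the first $qn$ columns and the low rows. From a low row $(i,q')$, it contains both marked cells if $q'<q$, only $z^+_{iq}$ if $q'=q$, and neither if $q'>q$. Subtracting the complete rows gives $|\sum_ia_{qi}\nu(z^+_{iq})|\le4\gamma$. The two estimates imply the claim. ∎

We will obtain conditions 2 and 3 by repetition. Repeating the pattern in the plane divides the errors in the row and column sums by the number of repetitions. Repeating it in the third direction does the same for stray mass, which is nonnegative and so cannot cancel between layers.

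**Theorem 4.** *For $m\ge3$ and all small $t$, every correction on $\mathscr Q$ satisfies*
$$
\omega_R(t)\ge c\,t^{24/25}\log^{-1/2}(1/t).
$$

*Proof.* If $m>3$, apply $R$ to $f(x_1,x_2,x_3)x_4\cdots x_m$ and take the marginal of the first three variables. Taking marginals does not increase $\hat d$. By Proposition 1, we obtain a trivariate correction with modulus at most $e\,\omega_R(4et)$. So let $m=3$.

Take $n:=\lfloor t^{-2/25}/\ell\rfloor$. It suffices to prove that $\eta\ge ct\sqrt n$, and we may assume that $\eta\le t\sqrt n$. Set
$$
M:=\ell p^2,\qquad w:=\frac1{4p^3M},\qquad\sigma:=\frac w\ell,\qquad\tau:=pt,\qquad s:=\ell\tau.
$$
Let $\Psi$ be given by Proposition 2, and let $D:=C\eta\ell p$ be the first bound in (3). Since $p\le Cn^2$,
$$
\sigma\ge t,\qquad D/\sigma\le Ct\,n^{25/2}\ell^3\le C\ell^{-9}.\tag{7}
$$

*The inputs.* Divide $S$ into $p^2\times p^2\times2M$ congruent half-open cells. Tile each of the $2M$ horizontal layers with $p\times p$ copies of the pattern. Let $F_0$ be the cdf that spreads mass $w$ uniformly over every marked cell. It is a copula.

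Extend $u\in\mathbb R^{\mathcal N}$ by zero to $\{0,\dots,p\}^2$, and then periodically. Let $\tilde u$ be the function that is multi-affine on each cell and has the following value at the node $(\alpha/p^2,\beta/p^2,k/(2M))$: it is $u(\alpha,\beta)$ if $k$ is odd, and $0$ if $k$ is even. Put $f_u:=F_0+\tilde u$. Then $\|f_u-f_{u'}\|=\|u-u'\|_\infty$, and $\tilde u$ vanishes on the boundary of $S$.

For $v\in\mathbb R^n$, write $Wv:=\sum_iv_iW_i$. The function $f_{Wv}$ gives the copies of $z^\pm_{iq}$ mass $w\pm v_i$ in odd layers and $w\mp v_i$ in even layers. It gives unmarked cells no mass. Hence it is a copula if $\|v\|_\infty\le w$.

Let $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^{\mathcal N}$ be independent standard normal vectors, and put
$$
u:=\sigma W\xi+\tau\zeta,\qquad U:=\{\|\xi\|_\infty\le\ell,\ \|\zeta\|_\infty\le\ell\}.
$$
Then $\mathbb P(U^c)\le2(n+p^2)e^{-\ell^2/2}\le t^{10}$. On $U$, the input $f_u$ is within $s$ of the copula $f_{\sigma W\xi}$, so
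$$
\|\Psi f_u-f_{\sigma W\xi}\|\le D.\tag{8}
$$

*The outputs.* For a cell $z$ of the pattern, let $\nu_u(z)$ be the average mass that $\Psi f_u$ gives to its $p^2M$ copies in odd layers. Define $V(u)\in\mathbb R^n$ by
$$
V_i(u):=\nu_u(z^+_{i0})-w.
$$
All $|V_i|$ and $|\langle a_q,V\rangle|$ are at most $1$. By (8),
$$
|V_i(u)-\sigma\xi_i|\le8D\quad\text{on }U.\tag{9}
$$

Let $u,u'$ come from two points of $U$, and put $\delta:=\|\Psi f_u-\Psi f_{u'}\|$. We check the conditions of Proposition 4 for $\nu_u-\nu_{u'}$.

1. A rectangle sum is an average of differences of box masses, so it is bounded by $8\delta$.
2. For a complete row or column, $p$ consecutive copies join into a single box. Its sum is therefore bounded by $8\delta/p$.
3. The unmarked cells form at most $3p$ rectangles, three per column. Take one of these in any of its $p^2$ planar positions, and extend it through all the layers. By (8), $\Psi f_u$ gives the resulting box mass at most $8D$. Since masses are nonnegative, the same bound holds for its part in the odd layers. The unmarked entries of $\nu_u$ are thus nonnegative and add up to at most $24pD/M\le C\eta$. The same holds for $u'$.

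Proposition 4 and (3) now give, for every $q$,
$$
|\langle a_q,V(u)-V(u')\rangle|\le C\eta\,(1+\|u-u'\|_\infty/t).\tag{10}
$$

*Averaging.* For $x\in\mathcal N$, put $T_x:=\mathbb E[\zeta_xV(u)]/\tau\in\mathbb R^n$. Fix $q$. Let $\theta$ have zero $\xi$-coordinates and $\zeta$-coordinates $\operatorname{sign}\langle a_q,T_x\rangle/p$. Then $\|\theta\|_2\le1$, and a shift by $r\theta$ moves $u$ by at most $|r|t$. Applying Proposition 3 to $\phi=\langle a_q,V(u)\rangle$ and using (10), we find
$$
t\sum_x|\langle a_q,T_x\rangle|\le C\eta.
$$
Averaging over $q$ and using (6) gives
$$
\sum_x\|T_x\|_2\le C\eta/t.\tag{11}
$$

On the other hand, the centered Gaussian variable $\xi_i/\sigma-\sum_xW_i(x)\zeta_x/\tau$ is uncorrelated with every coordinate of $u$. It is therefore independent of $u$. Together with (9), Cauchy–Schwarz on $U^c$, and (7), this yields
$$
\sum_xW_i(x)(T_x)_i=\frac{\mathbb E[\xi_iV_i(u)]}\sigma\ge1-\frac{8D}\sigma-\frac{Ct^5}\sigma\ge\frac12.
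$$
Summing over $i$ and using $|W_i|\le1$ and (11), we obtain
$$
\frac n2\le\sqrt n\sum_x\|T_x\|_2\le C\sqrt n\,\frac\eta t.
$$
Hence $\eta\ge ct\sqrt n$. ∎

The four theorems answer the question posed in the introduction.

**Corollary 1.** *The class $\mathscr F_\kappa$ admits a Lipschitz correction if and only if $m=1$. It admits corrections of every Hölder order below one if and only if $m\le2$. Both impossibility statements also hold on $\mathscr Q$ and on $\text{usc-fcns}_+(S)$, and they remain true with the uniform norm in place of $d\!l$.*

*Proof.* The identity and Theorem 1 give existence. For the rest, restrict the correction to $\mathscr Q$ and apply Proposition 1 and Theorems 3 and 4. ∎

Thus, for $m\ge2$, the distribution condition has no distance-reducing operator of the kind found in [2] for the uniform norm, even up to a constant factor. Three quantitative points remain open: the factor $\log\log(1/t)$ for $m=2$, the critical exponent in $[2/3,24/25]$ for $m\ge3$, and the best modulus without a growth bound on the inputs, where our only upper bound is Remark 1.

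## References

[1] S. Artstein-Avidan, O. Friedland, V. Milman and S. Sodin. Polynomial bounds for large Bernoulli sections of $\ell_1^N$. *Israel J. Math.*, 156:141–155, 2006.

[2] X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak and Y. Luo. Shape-enforcing operators for generic point and interval estimators of functions. arXiv:1809.01038.

[3] V. Chernozhukov, I. Fernández-Val and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96:559–575, 2009.

[4] J. Deride, J. O. Royset and F. Urrea. A variational approach to a cumulative distribution function estimation problem under stochastic ambiguity. arXiv:2309.00070.

[5] D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[6] F. Durante, J. Fernández Sánchez and W. Trutschnig. On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results. arXiv:2610.35912.

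[7] T. Figiel and W. B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 37:92–112, 1980.

[8] P. Hájek and R. Medina. Compact retractions and Schauder decompositions in Banach spaces. arXiv:2106.00331.

[9] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11:263–287, 1964.

[10] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[11] R. Medina. Compact Hölder retractions and nearest point maps. arXiv:2205.12708.
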